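# A Short Proof of Mah's Characterization of Strongly Kolmogorov Sets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $K$ be any subset of a normed linear space $X\neq\{0\}$ over the real or complex field. A point $\pi\in K$ is a *strongly unique best approximation* (SUBA) to $f\in X$ when, for some $r>0$,

$$\|f-k\|\geq\|f-\pi\|+r\|\pi-k\|\qquad(k\in K).$$

Write

$$\mathscr L_z=\{\phi\in X^*:\|\phi\|=1,\ \phi(z)=\|z\|\}$$

for the supporting functionals at $z$. The strong form of the Kolmogorov criterion asks that, for some $r>0$,

$$\sup_{\phi\in\mathscr L_{f-\pi}}\operatorname{Re}\phi(\pi-k)\geq r\|\pi-k\|\qquad(k\in K).\tag{1.1}$$

This criterion characterizes strong uniqueness for real subspaces (Wulbert [10]), complex subspaces (Bartelt and McLaughlin [1]), convex sets (Papini [7]), and sets star-shaped about $\pi$ (Wójcik [9]). The subject is surveyed in [5]. For general sets Mah [6] introduced the following notion.

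DEFINITION 1.1. The set $K$ is *strongly Kolmogorov* if (1.1) holds, with some $r>0$, for every pair $f,\pi$ in which $\pi$ is a SUBA to $f$ from $K$.

The main theorem of [6] characterizes these sets in three ways: by tangent functionals, by supporting cones, and by strong uniqueness along segments. Its proof takes two results from outside, namely a duality formula for the tangent functional and Papini's theorem.

In Section 2 we prove the whole theorem without either result. Once the conditions are read one direction at a time, only one implication is not immediate, and it follows by separating a line segment from the unit ball. Separating a convex set from a ball is the classical way to characterize ordinary best approximations [3], and the rescaling we use is familiar from the theory of suns (see, e.g., [2]). Our contribution is the short argument that these two ideas give here.

In Section 3 we obtain Mah's application to monotone polynomials in the $L_1$-norm by a direct computation.

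## 2. Characterizations of Strongly Kolmogorov Sets

We use the notation of [6]. Thus $\operatorname{con}(A)=\{\lambda x:\lambda\geq0,\ x\in A\}$, and the supporting cone and tangent functional at $z$ are

$$K_z=\{v\in X:\operatorname{Re}\phi(v)\leq\|z\|\text{ for all }\phi\in\mathscr L_z\},\qquad
\tau(z,u)=\lim_{t\to0^+}\frac{\|z+tu\|-\|z\|}{t}.$$

The only result we quote in the proofs of this section is the Hahn–Banach separation theorem, in the following form.

PROPOSITION 2.1. *If a nonempty convex set $S\subset X$ misses the open unit ball, then some $\phi\in X^*$ with $\|\phi\|=1$ satisfies $\operatorname{Re}\phi\geq1$ on $S$.*

This is [8, Theorem 3.4(a)], with the separating functional divided by its norm. Taking for $S$ a single unit vector shows that the sets $\mathscr L_z$ are nonempty.

THEOREM 2.2. *Let $K\subset X$, $\pi\in K$, $f\in X$, and $z=f-\pi$. If $z\neq0$, then for each fixed $r>0$ the following are equivalent:*

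(1) $\sup_{\phi\in\mathscr L_z}\operatorname{Re}\phi(\pi-k)\geq r\|\pi-k\|$ *for all $k\in K$.*

(2) $\tau(z,\pi-k)\geq r\|\pi-k\|$ *for all $k\in K$.*

(3) $r\|v\|\leq\|z\|$ *for all $v\in K_z\cap\operatorname{con}(\pi-K)$.*

(4) $\|f-g\|\geq\|f-\pi\|+r\|\pi-g\|$ *for all $k\in K$ and all $g$ on the segment $[\pi,k]$.*

*If $z=0$, all four conditions hold with $r=1$.*

*Proof.* The set $\mathscr L_0$ is the unit sphere of $X^*$, so $\sup_{\phi\in\mathscr L_0}\operatorname{Re}\phi(u)=\|u\|=\tau(0,u)$ and $K_0=\{0\}$. This settles the case $z=0$. Otherwise we divide $f$, $\pi$, and $K$ by $\|z\|$ and assume $\|z\|=1$.

The point $k=\pi$ imposes no restriction in any of the conditions. Fix $k\in K$ with $k\neq\pi$, and put $u=\pi-k$ and $\rho=r\|u\|$. On writing $v=u/c$ in (3) and $g=\pi-tu$ in (4), the four requirements on this $k$ become

(1′) $\sup_{\phi\in\mathscr L_z}\operatorname{Re}\phi(u)\geq\rho$;

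(2′) $\tau(z,u)\geq\rho$;

(3′) $u/c\notin K_z$ for $0<c<\rho$;

(4′) $\|z+tu\|\geq1+t\rho$ for $0\leq t\leq1$.

Conditions (1′) and (3′) both say that for each $c\in(0,\rho)$ some $\phi\in\mathscr L_z$ has $\operatorname{Re}\phi(u)>c$. Next, (1′) implies (4′) because $\|z+tu\|\geq1+t\operatorname{Re}\phi(u)$ for every $\phi\in\mathscr L_z$, and (4′) implies (2′) by the definition of $\tau$.

Finally, assume (2′). Let $0<c<\rho$ and $v=u/c$. Then $\tau(z,v)=\tau(z,u)/c>1$, so $\|z+tv\|\geq1+t$ on some interval $0\leq t\leq\varepsilon$ with $\varepsilon>0$. In other words, the line segment

$$S=\left\{\frac{z+tv}{1+t}:0\leq t\leq\varepsilon\right\}$$

misses the open unit ball. Proposition 2.1 gives a functional $\phi$ of norm one with

$$\operatorname{Re}\phi(z)+t\operatorname{Re}\phi(v)\geq1+t\qquad(0\leq t\leq\varepsilon).$$

At $t=0$ this forces $\phi(z)=1$, so $\phi\in\mathscr L_z$. At $t=\varepsilon$ it then gives $\operatorname{Re}\phi(v)\geq1$, that is, $\operatorname{Re}\phi(u)\geq c$. Since $c\in(0,\rho)$ was arbitrary, (1′) holds. ∎

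THEOREM 2.3 (Mah [6, Theorems 2.2 and 2.3]). *Let $K$ be any subset of $X$. For $\pi\in K$ and $f\in X$, the criterion* (1.1) *holds with some $r>0$ if and only if any one of the following holds:*

(a) *For some $r>0$, $\tau(f-\pi,\pi-k)\geq r\|\pi-k\|$ for all $k\in K$.*

(b) *The set $K_{f-\pi}\cap\operatorname{con}(\pi-K)$ is bounded.*

(c) *For some $r>0$, $\|f-g\|\geq\|f-\pi\|+r\|\pi-g\|$ for all $k\in K$ and all $g\in[\pi,k]$.*

*Hence, for each of* (a), (b), *and* (c), *the set $K$ is strongly Kolmogorov exactly when that condition holds for all pairs $f,\pi$ in which $\pi$ is a* SUBA *to $f$ from $K$.*

*Proof.* Conditions (1.1), (a), (b), and (c) say, respectively, that (1), (2), (3), and (4) of Theorem 2.2 hold for some $r>0$. The last assertion then follows from Definition 1.1. ∎

Since $f$ has at most one SUBA from a given $K$, the constants in the last assertion depend on $f$ alone, as required in [6].

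COROLLARY 2.4 ([1, 7, 9, 10]). *Suppose that $[\pi,k]\subset K$ for every $k\in K$, as happens when $K$ is convex and $\pi\in K$. Then $\pi$ is a* SUBA *to $f$ if and only if* (1.1) *holds for some $r>0$.*

*Proof.* For such a set, (c) is the definition of a SUBA. ∎

*Remarks.* (i) In [6] the equivalence of (1.1) and (a) is read off from the known formula

$$\tau(z,u)=\sup_{\phi\in\mathscr L_z}\operatorname{Re}\phi(u),\tag{2.1}$$

which is stated there without proof. The passage from (c) to (1.1) applies Papini's theorem to every segment $[\pi,k]$, and it needs that theorem in a form that preserves $r$. Here $r$ is fixed throughout, and the convex case comes out as a corollary.

(ii) The shortest other route we know is that of convex analysis. One characterizes strong uniqueness by directional derivatives and then invokes (2.1). See [5, Section 1] for the derivative characterization in the case of subspaces, and [4, Theorems 2 and 3] for this route in a finite-dimensional setting. The work then lies in (2.1). Its usual proofs either show that $\tau(z,\cdot)$ is sublinear and extend a linear functional beneath it, or take a weak\* cluster point of supporting functionals at $z+tu$. The last paragraph of the proof of Theorem 2.2 establishes the part of (2.1) that is needed. It uses neither sublinearity of $\tau$ nor compactness, and it treats both scalar fields at once.

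## 3. An Application to Monotone Polynomials

Let $a<b$, and give the real space $C[a,b]$ the norm $\|f\|=\int_a^b|f(x)|\,dx$. Let $\mathscr P_n$ be the polynomials of degree at most $n$. Given integers $1\leq k_1<\dots<k_m\leq n$ and signs $\varepsilon_i=\pm1$, put

$$K=\{p\in\mathscr P_n:\varepsilon_i p^{(k_i)}\geq0\text{ on }[a,b],\ i=1,\dots,m\}.$$

Mah [6, Theorem 3.1] used condition (b) to show that a best approximation from $K$ can fail to be strongly unique. As is usual in $L_1$ (compare [5, Section 5]), the cause is that the error vanishes only on a null set. This can be seen by shifting the approximant by constants.

THEOREM 3.1. *If $f$ is a polynomial of degree greater than $n$, then no element of $K$ is a* SUBA *to $f$ in the $L_1$-norm.*

*Proof.* Suppose $\pi\in K$ is a SUBA with constant $r$, and put $e=f-\pi$. Since every $k_i\geq1$, both $\pi+t$ and $\pi-t$ lie in $K$ for $t>0$. Adding their two strong uniqueness inequalities gives

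$$2rt(b-a)\leq\int_a^b\bigl(|e-t|+|e+t|-2|e|\bigr)\,dx=2\int_a^b\max\{t-|e|,0\}\,dx\leq2t\,\mu\{|e|<t\},$$

where $\mu$ is Lebesgue measure on $[a,b]$. Divide by $2t$ and let $t\to0^+$ to get $\mu\{e=0\}\geq r(b-a)>0$. This is impossible, because $e$ is a nonzero polynomial. ∎

To have an example whose best approximation is nevertheless unique, choose $f$ as in [6]. By Jackson's classical theorem, every continuous function has exactly one best $L_1$-approximation from $\mathscr P_n$. Let $p$ be that of $x^{n+1}$, and put $f=x^{n+1}-p$. Since $0\in K\subset\mathscr P_n$, the unique best approximation to $f$ from $K$ is $0$, and by Theorem 3.1 it is not strongly unique.
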